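\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\qj}{\mathbf{j}}
\newcommand{\qk}{\mathbf{k}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}

\title{Optimal Nash equilibria in isomorphism-invariant quantum extensions of the Prisoner's Dilemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Prisoner's Dilemma, with $T>R>P>S$ and $2R>T+S$, in the maximally entangled Eisert--Wilkens--Lewenstein scheme. Both players use the same finite set of unitary strategies, which contains the two classical ones, and the extension must be invariant under isomorphisms of the classical game. We construct one six-strategy invariant extension in which every such dilemma has a strict Nash equilibrium with the Pareto optimal payoffs $(R,R)$. With five or fewer strategies no equilibrium, pure or mixed, has these payoffs. We also determine the highest average equilibrium payoff over all invariant four-strategy extensions. For the standard payoffs $(5,3,1,0)$ it is $9/4+3\sqrt7/16\approx2.746$. In the five previously known classes it remains $5/2$ even if mixed strategies are allowed.
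\end{abstract}

\section{Introduction}

Quantum game theory asks how the rational outcomes of a game change when the players act on a shared entangled state. Its best known test case is the Prisoner's Dilemma (PD). With the standard payoffs, the only classical Nash equilibrium (NE) gives each player $1$, whereas mutual cooperation would give $3$.

Eisert, Wilkens and Lewenstein (EWL) obtained the payoff $3$ in equilibrium with a two-parameter family of unitary strategies \cite{EWL}. This equilibrium depends on the choice of the family \cite{FH} and disappears when all of $\mathsf{SU}(2)$ is allowed \cite{BH}. The unrestricted game has mixed equilibria, including one with payoff $5/2$ \cite{EW}; see \cite{L} for their structure.

Fr\k{a}ckiewicz \cite{F} proposed a test for strategy sets: isomorphic classical games should have isomorphic extensions. The original EWL family fails it. Invariant extensions with three and four strategies were studied in \cite{FS} and \cite{FGS}, and the latter paper lists five classes, $A$--$E$. The work closest to ours is that of Fr\k{a}ckiewicz, Gorczyca-Goraj, Grzanka, Nowakowska and Szopa \cite{source}, who analysed the pure NE of the PD in these classes. They found that the best equal payoffs in the standard PD are $5/2$, so that full cooperation is not reached. They also asked whether mixed strategies do better, and mixed equilibria are again named as future work in \cite{QEGS}.

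The goal of this paper is to find how much cooperation invariance allows. We show that it allows full cooperation. A single invariant set of six strategies gives every PD a strict NE with the payoffs of mutual cooperation, and no smaller invariant set gives any PD such payoffs in equilibrium (Theorem~\ref{thm:six}). For four strategies we find the highest average payoff of a pure or mixed NE, for every PD (Theorem~\ref{thm:four}). For the standard PD it exceeds $5/2$, because the classes $A$--$E$ turn out not to exhaust the invariant extensions. The question about mixed strategies has a negative answer within those classes (Theorem~\ref{thm:old}). Among all invariant four-strategy extensions it has a positive answer for some dilemmas (Corollary~\ref{cor:mixed}).

Our constructions rest on one observation. The criterion of \cite{FGS} compensates a swap of the classical rows by relabelling the strategies of the row player only. An isomorphism may also relabel the quantum strategies of the opponent. Without this freedom, the best average payoff in the standard PD is $13/5$, however many strategies there are (Proposition~\ref{prop:closed}).

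Section 2 fixes the notation. Section 3 describes the invariant extensions. Section 4 treats their equilibria, class by class, and ends with the six-strategy game. Section 5 concludes.

\section{Preliminaries}

A PD has payoffs $T>R>P>S$ with $2R>T+S$. A positive affine change of payoffs does not affect equilibria, so as in \cite{source} we use the form
\begin{equation}\label{PD}
\Gamma=\begin{pmatrix}(r,r)&(0,1)\\(1,0)&(p,p)\end{pmatrix},\qquad 0<p<r<1,\quad r>\tfrac12 .
\end{equation}
Its outcomes are denoted by $CC$, $CD$, $DC$, $DD$, with the action of player 1 written first. We put
\[
\delta=r-p,\qquad \eta=1-r-p,\qquad m=\tfrac14(1+r+p).
\]
The conditions in \eqref{PD} give $0<\delta<1$, $|\eta|<1-\delta$ and $\eta<\delta$. The \emph{standard PD} has $(T,R,P,S)=(5,3,1,0)$. It is five times the game \eqref{PD} with $\delta=2/5$ and $\eta=1/5$.

In the maximally entangled EWL scheme a strategy is an operator
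\[
U(\theta,\alpha,\beta)=\begin{pmatrix}e^{i\alpha}\cos\frac\theta2& ie^{i\beta}\sin\frac\theta2\\ ie^{-i\beta}\sin\frac\theta2& e^{-i\alpha}\cos\frac\theta2\end{pmatrix},
\]
and we identify $U$ with $-U$. The classical strategies are $I=U(0,0,0)$ and $iX=U(\pi,0,0)$. If player $l$ chooses $U(\theta_l,\alpha_l,\beta_l)$, the outcomes have the probabilities \cite[Eq.~(6)]{source}
\begin{equation}\label{EWL}
\begin{aligned}
\pi_{CC}&=\big(\cos(\alpha_1+\alpha_2)\cos\tfrac{\theta_1}2\cos\tfrac{\theta_2}2+\sin(\beta_1+\beta_2)\sin\tfrac{\theta_1}2\sin\tfrac{\theta_2}2\big)^2,\\
\pi_{CD}&=\big(\cos(\alpha_1-\beta_2)\cos\tfrac{\theta_1}2\sin\tfrac{\theta_2}2+\sin(\alpha_2-\beta_1)\sin\tfrac{\theta_1}2\cos\tfrac{\theta_2}2\big)^2,\\
\pi_{DC}&=\big(\sin(\alpha_1-\beta_2)\cos\tfrac{\theta_1}2\sin\tfrac{\theta_2}2+\cos(\alpha_2-\beta_1)\sin\tfrac{\theta_1}2\cos\tfrac{\theta_2}2\big)^2,\\
\pi_{DD}&=\big(\sin(\alpha_1+\alpha_2)\cos\tfrac{\theta_1}2\cos\tfrac{\theta_2}2-\cos(\beta_1+\beta_2)\sin\tfrac{\theta_1}2\sin\tfrac{\theta_2}2\big)^2.
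\end{aligned}
\end{equation}

\begin{definition}
An \emph{$n$-strategy extension} is an $n$-element set $\cS$ of strategies containing $I$ and $iX$. It turns a $2\times2$ bimatrix game $\Delta$ into a game $\Delta_\cS$, in which both players choose from $\cS$ and receive their expected payoffs $u_1,u_2$ under \eqref{EWL}.
\end{definition}

\begin{definition}[\cite{F,FS,FGS}]\label{def:inv}
An extension $\cS$ is \emph{invariant} if $\Delta_\cS$ and $\Delta'_\cS$ are strongly isomorphic for every $2\times2$ bimatrix $\Delta$ and every $\Delta'$ obtained from it by swapping rows, columns or both. This means that some permutations $\varphi_1,\varphi_2$ of $\cS$ satisfy $u_l(x,y)=u'_l(\varphi_1(x),\varphi_2(y))$ for $l=1,2$ and all $x,y\in\cS$.
\end{definition}

A NE is a pair of probability distributions on $\cS$, each a best response to the other. Thus equilibria may be mixed unless stated otherwise. A player \emph{uses} a strategy if it has positive probability. The \emph{average payoff} is $(u_1+u_2)/2$.

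We use the quaternionic description of the scheme due to Landsburg \cite{L}, adapted to \eqref{EWL}. Identify $U(\theta,\alpha,\beta)$ with the unit quaternion
\[
x=(x_0,x_1,x_2,x_3)=\cos\tfrac\theta2\cos\alpha+\qi\sin\tfrac\theta2\cos\beta-\qj\sin\tfrac\theta2\sin\beta-\qk\cos\tfrac\theta2\sin\alpha ,
\]
taken up to sign. Then $I=1$ and $iX=\qi$. The map $\tau(x)=(x_0,x_2,x_1,x_3)$ satisfies $\tau(xy)=\tau(y)\tau(x)$. The product $z(x,y)=x\tau(y)$ has coordinates
\begin{equation}\label{z}
\begin{aligned}
z_0&=x_0y_0-x_1y_2-x_2y_1-x_3y_3,& z_1&=x_0y_2+x_1y_0+x_2y_3-x_3y_1,\\
z_2&=x_0y_1+x_2y_0+x_3y_2-x_1y_3,& z_3&=x_0y_3+x_3y_0+x_1y_1-x_2y_2 .
\end{aligned}
\end{equation}
Expanding \eqref{EWL} gives $(\pi_{CC},\pi_{DC},\pi_{CD},\pi_{DD})=(z_0^2,z_1^2,z_2^2,z_3^2)$.

Encode $C$ by $+1$ and $D$ by $-1$. A distribution of outcomes is determined by its \emph{moments} $M=(s_1,s_2,\rho)$, where $s_l$ is the expected sign of player $l$ and $\rho$ is the expected product of the two signs. Swapping the rows or the columns acts on moments by
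\[
\Phi_1(s_1,s_2,\rho)=(-s_1,s_2,-\rho),\qquad \Phi_2(s_1,s_2,\rho)=(s_1,-s_2,-\rho).
\]
Since $z(y,x)=\tau(z(x,y))$, the vector $M(y,x)$ is $M(x,y)$ with its first two entries exchanged. We call this fact \emph{symmetry}. Since $z(\qi x,y)=\qi z(x,y)$ and $z(x,\qi y)=z(x,y)\qj$, we also have
\begin{equation}\label{flip}
M(\qi x,y)=\Phi_1M(x,y),\qquad M(x,\qi y)=\Phi_2M(x,y).
\end{equation}
For the PD we use the rescaled payoffs $v_l=4(u_l-m)$ and their average $w$:
\begin{equation}\label{v}
\begin{gathered}
v_1=-(1-\delta)s_1+(1+\delta)s_2-\eta\rho,\qquad v_2=(1+\delta)s_1-(1-\delta)s_2-\eta\rho,\\
w=\delta(s_1+s_2)-\eta\rho .
\end{gathered}
\end{equation}
The average payoff is $m+w/4$. In particular, it equals $1/2$ when $w=\eta$.

\section{Invariant quantum extensions}

\begin{proposition}\label{prop:inv}
An extension $\cS$ is invariant if and only if it has permutations $\varphi_1,\varphi_2$ with
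\begin{equation}\label{inv}
M(\varphi_1(x),\varphi_2(y))=\Phi_1M(x,y)\qquad\text{for all }x,y\in\cS.
\end{equation}
In that case also $M(\varphi_2(x),\varphi_1(y))=\Phi_2M(x,y)$.
\end{proposition}
\begin{proof}
Fix a pair of permutations. The bimatrices for which this pair is an isomorphism onto the row-swapped extension form a linear subspace of $\mathbb R^8$. If $\cS$ is invariant, finitely many such subspaces cover $\mathbb R^8$, so one pair works for all bimatrices. This is \eqref{inv}. The last assertion follows from \eqref{inv} by symmetry. Conversely, the two identities and their composition give the three required isomorphisms.
\end{proof}

\begin{definition}
An extension $\cS$ is \emph{closed} if for every $x\in\cS$ there is $x'\in\cS$ with $M(x',y)=\Phi_1M(x,y)$ for all $y\in\cS$.
\end{definition}

The sufficient condition for invariance in \cite[Proposition~2]{FGS} asks that $x\mapsto\qi x$ preserve $\cS$ up to payoff equivalence. A set satisfying it for all bimatrices is closed. By \eqref{flip}, the set $\{1,\qi,x,\qi x\}$ is closed and invariant for \emph{every} $x\notin\{1,\qi\}$. There is also a second source of invariant sets. Define commuting involutions
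\[
\psi_1U(\theta,\alpha,\beta)=U(\pi-\theta,\beta,\alpha),\qquad \psi_2U(\theta,\alpha,\beta)=U(\theta,-\alpha,-\beta).
\]

\begin{proposition}\label{prop:psi}
Every extension preserved by $\psi_1$ and $\psi_2$ is invariant, with $(\varphi_1,\varphi_2)=(\psi_1,\psi_2)$.
\end{proposition}
\begin{proof}
We have $\psi_1(x)=(x_1,x_0,x_3,x_2)=-\qk x\qj$ and $\psi_2(y)=(y_0,y_1,-y_2,-y_3)=-\qi y\qi$. Hence
\[
z(\psi_1(x),\psi_2(y))=\qk x\qj\,\qj\tau(y)\qj=-\qk\, z(x,y)\,\qj=(z_1,z_0,z_3,z_2).
\]
This exchanges $\pi_{CC}$ with $\pi_{DC}$ and $\pi_{CD}$ with $\pi_{DD}$, which is \eqref{inv}.
\end{proof}

Note that $\psi_1$ exchanges $I$ and $iX$, while $\psi_2$ fixes them. So these isomorphisms extend the relabellings of the classical game.

\begin{lemma}\label{lem:bal}
Suppose that $M(x,1)=\Phi_1M(x,1)$, that is, $M(x,1)=(0,\kappa,0)$ for some $\kappa$. Then $M(x,x)$ has the form $(0,0,\rho_0)$, or the form $(\sigma,\sigma,0)$ with $\sigma^2=\kappa^2(1-\kappa^2)$.
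\end{lemma}
\begin{proof}
The assumption means that $x_0^2=x_1^2$ and $x_2^2=x_3^2$, and then $\kappa=2(x_0^2-x_3^2)$. Put $h=2x_0x_3$, so that $4h^2=1-\kappa^2$ and $2x_1x_2=\pm h$. For $z=z(x,x)$, formula \eqref{z} gives $z_0=\kappa/2\mp h$ and $z_3=\kappa/2+h$. By symmetry $s_1=s_2=z_0^2-z_3^2$, and $\rho=2(z_0^2+z_3^2)-1$. If $z_0=z_3$ we get the first form. Otherwise $s_1=-2\kappa h$ and $\rho=0$.
\end{proof}

\begin{proposition}\label{prop:class}
Let $\cS=\{1,\qi,x,y\}$ be an invariant four-strategy extension that is not closed. Then for some $\kappa\in[-1,1]$
\begin{equation}\label{cross}
M(x,1)=M(y,1)=(0,\kappa,0),\qquad M(x,\qi)=M(y,\qi)=(0,-\kappa,0),
\end{equation}
and, up to the order of $x$ and $y$, the moments on $\{x,y\}^2$ form one of the matrices
\[
F:\ \begin{pmatrix}(\sigma,\sigma,0)&(-\sigma,\sigma,0)\\(\sigma,-\sigma,0)&(-\sigma,-\sigma,0)\end{pmatrix},\qquad
G:\ \begin{pmatrix}(0,0,\rho_0)&(0,0,0)\\(0,0,0)&(0,0,-\rho_0)\end{pmatrix}.
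\]
In class $F$ we have $\sigma=|\kappa|\sqrt{1-\kappa^2}>0$. An invariant extension of class $F$ exists for every $0<|\kappa|<1$.
\end{proposition}
\begin{proof}
Take $\varphi_1,\varphi_2$ from \eqref{inv}. On classical profiles this identity gives, up to sign,
\[
z(\varphi_1(1),\varphi_2(1))=\qi,\qquad z(\varphi_1(\qi),\varphi_2(1))=1,\qquad z(\varphi_1(1),\varphi_2(\qi))=\qk .
\]
Hence $\varphi_l(\qi)=\qi\varphi_l(1)$ for $l=1,2$. If some $\varphi_l(1)$ were in $\{x,y\}$, then $y=\qi x$ and $\cS$ would be closed. Therefore $\varphi_1$ exchanges $1$ and $\qi$, and $\varphi_2$ fixes them. As $\cS$ is not closed, $\varphi_2$ is not the identity, so it exchanges $x$ and $y$.

Now $M(1,y)=\Phi_1M(\qi,x)=M(1,x)$, so $M(y,1)=M(x,1)$ by symmetry. It follows that $\Phi_1M(x,1)=M(\varphi_1(x),1)=M(x,1)$. With \eqref{flip} this gives \eqref{cross}.

Suppose that $\varphi_1$ exchanges $x$ and $y$. Then $M(y,y)=\Phi_1M(x,x)$. In each of $M(x,x)$ and $M(y,y)$ the first two entries agree, so these entries vanish. Writing $M(x,y)=(s_1,s_2,\rho)$, the identity $M(y,x)=\Phi_1M(x,y)$ reads $(s_2,s_1,\rho)=(-s_1,s_2,-\rho)$. Hence $M(x,y)=0$, and we have class $G$.

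Suppose that $\varphi_1$ fixes $x$ and $y$, and write $M(x,x)=(\sigma,\sigma,\rho_0)$. By \eqref{inv} and symmetry,
\[
M(x,y)=(-\sigma,\sigma,-\rho_0),\quad M(y,x)=(\sigma,-\sigma,-\rho_0),\quad M(y,y)=(-\sigma,-\sigma,\rho_0).
\]
If $\sigma=0$, then row $y$ is the image of row $x$ under $\Phi_1$, and $\cS$ is closed. So $\sigma\ne0$, and Lemma~\ref{lem:bal} gives class $F$.

Finally, let $0<|\kappa|<1$, and choose $\alpha$ with $\cos2\alpha=\kappa$ and $\kappa\sin2\alpha>0$. The set
\begin{equation}\label{Fset}
\{I,\ iX,\ U(\tfrac\pi2,\alpha,\alpha),\ U(\tfrac\pi2,-\alpha,-\alpha)\}
\end{equation}
is invariant, since $\psi_1$ fixes its last two elements and $\psi_2$ exchanges them. It falls under the preceding case, with the required $\kappa$ and with $\sigma=\sin2\alpha\cos2\alpha$.
\end{proof}

\section{Nash equilibria of the invariant extensions of the Prisoner's Dilemma}

\subsection{Closed extensions}

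Put
\begin{equation}\label{om1}
\omega_1=\frac{(1+\delta)|\eta|}{1-\delta+2\max\{\eta,0\}} .
\end{equation}
Since $\eta<\delta$, we have $\omega_1\ge|\eta|$, with strict inequality if $\eta\neq0$.

\begin{lemma}\label{lem:flip}
If the moments of a distribution of outcomes satisfy
\begin{equation}\label{stab}
(1-\delta)s_l+\eta\rho\le0\qquad(l=1,2),
\end{equation}
then $w\le\omega_1$.
\end{lemma}
\begin{proof}
Let $s=(s_1+s_2)/2$. If $\eta\le0$, then $w=2\delta s-\eta\rho\le|\eta|\rho\frac{1+\delta}{1-\delta}\le\omega_1$. If $\eta>0$, then
\[
w=\frac{2(\delta-\eta)}{1-\delta+2\eta}\big((1-\delta)s+\eta\rho\big)+\omega_1(2s-\rho)\le\omega_1,
\]
because $2s-\rho=1-4\pi_{DD}\le1$.
\end{proof}

\begin{proposition}\label{prop:closed}
Every NE of a closed extension of the PD, of any size, satisfies \eqref{stab} and hence $w\le\omega_1$. The value $\omega_1$ is attained by a symmetric pure NE of an extension $\{1,\qi,x,\qi x\}$.
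\end{proposition}
\begin{proof}
By replacing each strategy $x$ with $x'$, player $l$ applies $\Phi_l$ to the moments. By \eqref{v} this increases $v_l$ by $2((1-\delta)s_l+\eta\rho)$, which proves \eqref{stab}.

In both constructions below $M(x,x)$ satisfies \eqref{stab} with equality. So the deviation to $\qi x$ gains nothing, and only the classical deviations need checking.

Let $\eta>0$, so that $p<1/2$. Take $x=U(\theta,\frac\pi2,\frac\pi4)$ with $\cos^2\theta=s:=\eta/(1-\delta+2\eta)$. The profile $(x,x)$ has $\pi_{CC}=s$ and $\pi_{DD}=0$. Thus $M(x,x)=(s,s,2s-1)$, $w=\omega_1$ and $u_1(x,x)>1/2$. On the other hand
\[
u_1(1,x)=\tfrac12\sin^2\tfrac\theta2+p\cos^2\tfrac\theta2\le\tfrac12,\qquad u_1(\qi,x)=\tfrac{r+p}2\sin^2\tfrac\theta2\le\tfrac12 .
\]

Let $\eta\le0$. Here we use an equilibrium of class $A$ found in \cite{source}. Put $s=|\eta|/(1-\delta)$ and take $x=U(\pi,0,\beta)$ with $0<\beta<\pi/4$ and $\sin^22\beta=(1+s)/2$. Then $M(x,x)=(s,s,1)$, $w=\omega_1$ and
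\[
u_1(x,x)=p+\delta\sin^22\beta=\sin^22\beta=\frac p{1+p-r}.
\]
The payoffs $u_1(1,x)=\sin^2\beta$ and $u_1(\qi,x)=p+\delta\sin^2\beta$ are smaller.
\end{proof}

\begin{example}
For the standard PD, $\omega_1=7/25$. The equilibrium has $\pi_{CC}=1/5$ and $\pi_{CD}=\pi_{DC}=2/5$, and pays $13/5$ to each player.
\end{example}

\subsection{Extensions of the $A$--$E$ classes}

Let $\Gamma_1,\Gamma_2,\Gamma_3$ be $\Gamma$ with its rows, its columns, or both swapped. The games studied in \cite{source} are $2\times2$ block bimatrices with upper left block $\Gamma$. Their other blocks are listed below, where $a,t\in[0,1]$, $b=(1-2a)^2$, and $a'=1-a$, $b'=1-b$, $t'=1-t$. We write $H_t=t^2\Gamma+tt'(\Gamma_1+\Gamma_2)+t'^2\Gamma_3$.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|ccc}
&\text{upper right}&\text{lower left}&\text{lower right}\\\hline
A_1&a\Gamma+a'\Gamma_3&a\Gamma+a'\Gamma_3&b\Gamma+b'\Gamma_3\\
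C&t\frac{\Gamma+\Gamma_3}2+t'\frac{\Gamma_1+\Gamma_2}2&t\frac{\Gamma+\Gamma_3}2+t'\frac{\Gamma_1+\Gamma_2}2&H_{t'}\\
D_1&t\Gamma+t'\Gamma_2&t\Gamma+t'\Gamma_1&H_t\\
D_2&t\Gamma_3+t'\Gamma_1&t\Gamma_3+t'\Gamma_2&H_t\\
E_1&t\Gamma+t'\Gamma_1&t\Gamma+t'\Gamma_2&H_t\\
E_2&t\Gamma_3+t'\Gamma_2&t\Gamma_3+t'\Gamma_1&H_t
\end{array}
\]
The game $A_2$ is $A_1$ with strategies 3 and 4 exchanged, and $B$ is $C$ with $t=1/2$.

\begin{theorem}\label{thm:old}
For every PD, the highest average payoff of a pure or mixed NE in the classes $A$--$E$ is $\max\{\frac12,\frac p{1+p-r}\}$. It is attained by a pure NE with equal payoffs.
\end{theorem}
\begin{proof}
Describe a pure strategy by its \emph{kind}, classical or quantum, and by a sign $\varepsilon$, equal to $+1$ for strategies 1 and 3 and to $-1$ for strategies 2 and 4. The entries of $\Gamma,\Gamma_1,\Gamma_2,\Gamma_3$ have the moments $M$, $\Phi_1M$, $\Phi_2M$, $\Phi_1\Phi_2M$, where $M=(\varepsilon_1,\varepsilon_2,\varepsilon_1\varepsilon_2)$. Changing $\varepsilon_l$ therefore applies $\Phi_l$, so every NE satisfies \eqref{stab}.

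If $\eta\le0$, the claimed value is $m+\omega_1/4$. It is an upper bound by Lemma~\ref{lem:flip}. It is attained by the equilibrium of Proposition~\ref{prop:closed}, which is the profile $(4,4)$ of $A_1$ with $a=\cos^2\beta$.

Let $\eta>0$. The claimed value is then $1/2$, and it is attained by the NE $(2,3)$ of $A_1$ with $a=1/2$ \cite{source}. Suppose that some NE has $w>\eta$, that is,
\begin{equation}\label{contra}
\delta(s_1+s_2)>\eta(1+\rho).
\end{equation}
Then $s_1+s_2>0$, and \eqref{stab} gives $\rho<0$. In each case below $\rho=\rho_1\rho_2$, where $\rho_l\in[-1,1]$ depends only on the strategy of player $l$. By symmetry we may assume $\rho_1>0>\rho_2$. Put $q=2t-1$. Expectations refer to the equilibrium strategies.

\emph{Class $A$.} A pure profile has moments $(\varepsilon_1K,\varepsilon_2K,\varepsilon_1\varepsilon_2)$, where $K=K(k_1,k_2)$ depends only on the kinds $k_1,k_2$. Here $\rho_l=\E\varepsilon_l$. Put $K^\pm(k)=\E[K(k,k_2)\mathbf 1_{\varepsilon_2=\pm1}]$. The strategies $(+,k)$ and $(-,k)$ give player 1 the rescaled payoffs
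\[
2\delta K^+(k)-2K^-(k)-\eta\rho_2\qquad\text{and}\qquad 2K^+(k)-2\delta K^-(k)+\eta\rho_2 .
\]
Suppose he uses both $(+,k)$ and $(-,k')$, and let $d^\pm=K^\pm(k)-K^\pm(k')$. A change of kind is not profitable, so $d^-\le\delta d^+$ and $d^+\le\delta d^-$. Hence $d^+\le0$ and $d^-\le0$. Thus $\E[K\mid\varepsilon_1,\varepsilon_2]$ is nonincreasing in $\varepsilon_1$, and likewise in $\varepsilon_2$, on the signs that are used. A change of sign is not profitable either. Therefore, whenever the left-hand sides are defined,
\[
\E[K\mid +,+]\le\E[K\mid\varepsilon_2=+1]\le-\frac{\eta\rho_1}{1-\delta}<0,\qquad
\E[K\mid -,-]\ge\E[K\mid\varepsilon_1=-1]\ge-\frac{\eta\rho_2}{1-\delta}>0 .
\]
So $s_1+s_2=\E[(\varepsilon_1+\varepsilon_2)K]\le0$, a contradiction.

\emph{Classes $B$ and $C$.} Put $e=\varepsilon$ for a classical strategy and $e=q\varepsilon$ for a quantum one, and let $\rho_l=\E e_l$. The moments are $(e_1,e_2,e_1e_2)$ if both strategies are classical, $(-e_1,-e_2,e_1e_2)$ if both are quantum, and $(0,0,e_1e_2)$ otherwise. Since $\rho_1>0$, the payoff of a classical strategy of player 2 is strictly decreasing in $e_2$, so she uses one only with $e_2=-1$. Since $\rho_2<0$, the payoff of a quantum strategy of player 1 is strictly increasing in $e_1$, so he uses one only with $e_1=|q|$. Every profile that occurs therefore has $s_1+s_2\le0$, a contradiction.

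\emph{Classes $D$ and $E$.} Assign to a classical strategy the pair $(f,e)=(\varepsilon,1)$. Assign to a quantum strategy the pair $(q\varepsilon,1)$, $(-q\varepsilon,-1)$, $(\varepsilon,q)$ or $(-\varepsilon,-q)$, in $D_1$, $D_2$, $E_1$ or $E_2$ respectively. A pure profile then has moments $(f_1e_2,\,e_1f_2,\,f_1e_1f_2e_2)$. Put $\bar f_l=\E f_l$, $\bar e_l=\E e_l$ and $\rho_l=\E[f_le_l]$. The strategy $(f,e)$ gives player 1
\begin{equation}\label{fe}
-f\big((1-\delta)\bar e_2+\eta e\rho_2\big)+(1+\delta)e\bar f_2 .
\end{equation}
Suppose $(1-\delta)|\bar e_2|>\eta|\rho_2|$. Then every strategy he uses has $f\bar e_2\le0$, so
\[
(1-\delta)s_1=-(1-\delta)|\bar e_2|\,\E|f_1|\le-\eta|\rho| .
\]
With \eqref{stab} for $l=2$ this gives $s_1+s_2\le0$. The same argument applies to the other player, so
\begin{equation}\label{small}
(1-\delta)|\bar e_l|\le\eta|\rho_l|\qquad(l=1,2).
\end{equation}
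In particular $|\bar e_l|<|\rho_l|$, so $e_l$ is not almost surely constant. This excludes $D_1$. It also shows that each player uses both kinds and that the quantum value $e_*$ of $e$ is less than $1$. Let $f_*$ be the quantum value of $|f|$. Equating the maxima of \eqref{fe} over the two kinds gives
\[
(1+\delta)(1-e_*)\bar f_2=f_*\big|(1-\delta)\bar e_2+\eta e_*\rho_2\big|-\big|(1-\delta)\bar e_2+\eta\rho_2\big| .
\]
The right-hand side has modulus at most $\eta(1-e_*)|\rho_2|$. In class $E$ this holds because $f_*=1$. In $D_2$ it holds because $e_*=-1$ and, by \eqref{small}, both terms lie in $[0,2\eta|\rho_2|]$. Hence $|\bar f_2|\le\eta|\rho_2|$, and likewise $|\bar f_1|\le\eta\rho_1$. Using $|e\pm f|\le1\pm ef$ on $[-1,1]^2$, we get
\[
s_1+s_2=(\bar e_1-\bar f_1)\bar f_2+\bar f_1(\bar e_2+\bar f_2)\le\eta\big((1-\rho_1)|\rho_2|+\rho_1(1-|\rho_2|)\big)\le\eta(1-\rho_1|\rho_2|)=\eta(1+\rho).
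\]
This contradicts \eqref{contra}.
\end{proof}

For the standard PD the value in Theorem~\ref{thm:old} is $5/2<13/5$. So the classes $A$--$E$ do not even exhaust the invariant four-strategy extensions that are closed.

\subsection{Extensions of the $F$ and $G$ classes}

We need two more quantities. Let $g(\kappa,\lambda)=2\delta\kappa\sqrt{1-\kappa^2}\,(1-\lambda)-(1+\delta)\kappa\lambda$ and
\begin{align}
\omega_2&=\max\big\{g(\kappa,\lambda):\ \kappa,\lambda\in[0,1],\ \ g(\kappa,\lambda)\ge(1-\delta)\kappa(1-\lambda)-(2\delta+\eta)\lambda\big\},\label{om2}\\
\omega_3&=\Big(\frac{3\sqrt3}{2\delta}-\frac\eta{1-\delta^2}\Big)^{-1}.\label{om3}
\end{align}
The point $(0,0)$ is feasible in \eqref{om2} and $g\le\delta$, so $0\le\omega_2\le\delta$. If $\delta\ge\sqrt2-1$, then $(1/\sqrt2,0)$ is feasible and $\omega_2=\delta$. Since $\eta<1-\delta^2$, we have $0<\omega_3<\delta$.

\begin{theorem}\label{thm:four}
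For every PD, the highest average payoff of a pure or mixed NE over all invariant four-strategy extensions is
\[
m+\tfrac14\max\{\omega_1,\omega_2,\omega_3\}.
\]
It is attained by a symmetric NE. If $r+p\le1$, it is strictly higher than the optimum of the classes $A$--$E$.
\end{theorem}
\begin{proof}
By Propositions~\ref{prop:class} and~\ref{prop:closed}, the upper bound needs proof only for the classes $F$ and $G$. Describe a mixed strategy by
\[
\lambda=\Pr(1)+\Pr(\qi),\quad \mu=1-\lambda,\quad a=\Pr(1)-\Pr(\qi),\quad b=\Pr(x)-\Pr(y),
\]
and put $c=(1-\delta)(\lambda+\kappa\mu)+\eta a$. A subscript indicates the player. By \eqref{v} and \eqref{cross}, the classical replies to this strategy earn
\begin{equation}\label{cl}
v(1)=(1+\delta)a-c,\qquad v(\qi)=(1+\delta)a+c .
\end{equation}
Hence every NE has $a_1c_2\le0$ and $a_2c_1\le0$.

\emph{Class $G$.} Here $(1-\delta)s_1+\eta\rho=a_1c_2+\frac12\eta\rho_0(b_1\mu_2+\mu_1b_2)$. By exchanging the probabilities of $x$ and $y$, player 1 gains $\eta\rho_0b_1\mu_2$ and player 2 gains $\eta\rho_0\mu_1b_2$. Both gains are nonpositive in a NE. So \eqref{stab} holds for $l=1$, and by symmetry for $l=2$. Thus $w\le\omega_1$.

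\emph{Class $F$.} Here $(1-\delta)s_1+\eta\rho=a_1c_2+(1-\delta)\sigma\mu_1b_2$, and symmetrically for player 2. If $\mu_1\mu_2=0$, then again \eqref{stab} holds and $w\le\omega_1$. Let $\mu_1,\mu_2>0$. Against each equilibrium strategy we have $v(x)-v(y)=2(1+\delta)\sigma\mu>0$. So both players use $x$, neither uses $y$, and each earns
\begin{equation}\label{vx}
v(x)=2\delta\sigma\mu+(1+\delta)\kappa a ,
\end{equation}
where $\mu$ and $a$ belong to the opponent.

Suppose $\kappa>0$. Then $c_l>0$, because $|\eta a_l|\le(1-\delta)\lambda_l$. Hence $a_l=-\lambda_l$ and $v(x)=g(\kappa,\lambda)$. The condition $v(x)\ge v(\qi)$ is the constraint in \eqref{om2}, so $v_1,v_2\le\omega_2$.

Suppose $\kappa=-\gamma<0$. Up to the order of the players there are three cases.

(i) \emph{Player 1 does not use $\qi$.} Then $a_1=\lambda_1$, and \eqref{cl} and \eqref{vx} give
\[
2\delta\sigma\mu_1\ge v_2\ge(2\delta-\eta)\lambda_1+(1-\delta)\gamma\mu_1\ge(1-\delta)\gamma\mu_1 .
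\]
So $(\gamma,0)$ is feasible in \eqref{om2}, and $v_2\le2\delta\sigma\le\omega_2$. If $a_2\ge0$, then $v_1\le2\delta\sigma$ by \eqref{vx}. If $a_2<0$, then player 2 uses $\qi$, so $c_1\ge0$, which forces $\lambda_1>0$. Player 1 then uses the strategy $1$, and
\[
v_1=(1+\delta-\eta)a_2-(1-\delta)\lambda_2+(1-\delta)\gamma\mu_2\le(1-\delta)\gamma\le2\delta\sigma .
\]
In either case $w\le\omega_2$.

(ii) \emph{Both players use $\qi$ and neither uses $1$.} Each earns $v(\qi)=-(1-\delta)\gamma\mu-(2\delta+\eta)\lambda\le|\eta|\le\omega_1$.

(iii) \emph{Both players use $\qi$ and player 1 uses $1$.} He is indifferent between $1$, $\qi$ and $x$, so
\[
c_2=0,\qquad v_1=(1+\delta)a_2,\qquad(1+\gamma)v_1=2\delta\sigma\mu_2>0 .
\]
Thus $a_2>0$, so player 2 also uses $1$, and the same equations hold with the players exchanged. The equation $c_2=0$ reads $(1+\gamma)\mu_2=1+\eta v_1/(1-\delta^2)$. Eliminating $\mu_2$, and likewise $\mu_1$, gives
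\[
\frac1{v_1}=\frac1{v_2}=\frac{(1+\gamma)^2}{2\delta\sigma}-\frac\eta{1-\delta^2}\ge\frac1{\omega_3}.
\]
The inequality holds because $(1+\gamma)^4-27\sigma^2=(1+\gamma)(2\gamma-1)^2(7\gamma+1)\ge0$. This proves the upper bound.

\emph{Attainment.} The value $\omega_1$ is attained by Proposition~\ref{prop:closed}.

If $\omega_2>0$, take a maximiser $(\kappa,\lambda)$ in \eqref{om2}. It has $0<\kappa<1$ and $\lambda<1$. Since $g$ is strictly decreasing in $\lambda$, either $\lambda=0$ or the constraint is tight. In class $F$ with this $\kappa$, let both players choose $\qi$ with probability $\lambda$ and $x$ otherwise. Then $v(y)<v(x)$ and $v(1)<v(\qi)\le v(x)=\omega_2$, and the last inequality is an equality if $\lambda>0$. So this profile is a NE.

If $\delta>1/2$, then $\omega_3<\delta=\omega_2$, so $\omega_3$ does not affect the maximum. If $\delta\le1/2$, take class $F$ with $\kappa=-1/2$ and let both players use
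\begin{equation}\label{mix}
\mu=b=\frac{\sqrt3\,\omega_3}\delta,\qquad\lambda=\omega_3\Big(\frac{\sqrt3}{2\delta}-\frac\eta{1-\delta^2}\Big),\qquad a=\frac{\omega_3}{1+\delta}.
\end{equation}
We have $\lambda+\mu=1$, and $0<a\le\lambda$ because $\frac{1-\delta+\eta}{1-\delta^2}<\frac2{1+\delta}\le\frac{\sqrt3}{2\delta}$. So \eqref{mix} is a mixed strategy. It gives $c=0$ and $v(1)=v(\qi)=v(x)=\omega_3>v(y)$, so the profile is a NE.

The last assertion of the theorem holds because $\omega_1>\eta$ for $\eta>0$, and $\omega_3>0$.
\end{proof}

\begin{example}\label{ex:four}
For the standard PD, $\omega_1=7/25$ and $\omega_3<1/6$. We claim that $\omega_2=3\sqrt7/20$. Put $f(\kappa)=\frac45\kappa\sqrt{1-\kappa^2}$ and $\kappa_0=\sqrt7/4$. Then $g=(1-\lambda)f-\frac75\kappa\lambda$, and the constraint is
\[
(1-\lambda)\big(f(\kappa)-\tfrac35\kappa\big)+\lambda\big(1-\tfrac75\kappa\big)\ge0 .
\]
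The function $f$ is concave, with $f(\kappa_0)=\frac35\kappa_0=3\sqrt7/20$ and $f'(\kappa_0)=2/15$. So $(\kappa_0,0)$ is feasible, and $g\le f(\kappa_0)$ for $\kappa\le\kappa_0$. For $\kappa>\kappa_0$, concavity and the constraint give $\frac7{15}(1-\lambda)(\kappa-\kappa_0)\le\lambda$. Hence
\[
g\le f(\kappa_0)+\tfrac2{15}(1-\lambda)(\kappa-\kappa_0)-\tfrac75\kappa\lambda\le f(\kappa_0)+\lambda\big(\tfrac27-\tfrac75\kappa\big)\le f(\kappa_0).
\]
The best average payoff with four strategies is therefore
\[
\frac94+\frac{3\sqrt7}{16}\approx2.746 .
\]
It is attained in \eqref{Fset} when both players choose $U(\frac\pi2,\alpha,\alpha)$ with $\alpha=\frac12\arcsin\frac34$.
\end{example}

\begin{corollary}\label{cor:mixed}
Let $r+p=1$ and $r-p\le1/3$. Every pure NE of every invariant four-strategy extension has average payoff at most $1/2$. One such extension has a mixed NE paying $\frac12+\frac{r-p}{6\sqrt3}$ to both players.
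\end{corollary}
\begin{proof}
Here $\eta=\omega_1=0$ and $m=1/2$. By the proof of Theorem~\ref{thm:four}, a pure NE with $w>0$ must be the profile $(x,x)$ of class $F$. By \eqref{cl} and \eqref{vx} this requires $2\delta\sqrt{1-\kappa^2}\ge1-\delta$, which fails for $\delta\le1/3$ and $\kappa\neq0$. The mixed NE is \eqref{mix}.
\end{proof}

\subsection{A six-strategy extension with full cooperation}

Let $W=U(\frac\pi2,-\frac\pi2,-\frac\pi4)$ and
\[
\cS_6=\big\{I,\ iX,\ W,\ U(\tfrac\pi2,\tfrac\pi2,\tfrac\pi4),\ U(\tfrac\pi2,-\tfrac\pi4,-\tfrac\pi2),\ U(\tfrac\pi2,\tfrac\pi4,\tfrac\pi2)\big\}.
\]

\begin{theorem}\label{thm:six}
Consider any PD \eqref{PD}.
\begin{itemize}
\item[(a)] The extension $\cS_6$ is invariant. In it, $(W,W)$ is a strict NE with the Pareto optimal payoffs $(r,r)$.
\item[(b)] No invariant extension with at most five strategies has a pure or mixed NE with average payoff $r$.
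\end{itemize}
\end{theorem}
\begin{proof}
(a) The last four elements of $\cS_6$ are $W$, $\psi_2W$, $\psi_1W$ and $\psi_1\psi_2W$, so Proposition~\ref{prop:psi} applies. If player 2 chooses $W$, formula \eqref{EWL} gives the following table.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|cccc|c}
\text{player 1}&\pi_{CC}&\pi_{CD}&\pi_{DC}&\pi_{DD}&u_1\\\hline
I&0&\frac14&\frac14&\frac12&\frac14+\frac p2\\
iX&\frac14&\frac12&0&\frac14&\frac{r+p}4\\
W&1&0&0&0&r\\
\psi_2W&\frac14&\frac12&0&\frac14&\frac{r+p}4\\
\psi_1W&\frac12&\frac14&\frac14&0&\frac14+\frac r2\\
\psi_1\psi_2W&\frac12&0&0&\frac12&\frac{r+p}2
\end{array}
\]
Since $p<r$ and $1/2<r$, every deviation pays less than $r$. By symmetry the same holds for player 2. The outcome $CC$ is the only one that maximises the sum of the payoffs, so $(r,r)$ is Pareto optimal.

(b) Suppose that $\cS$ is invariant, $|\cS|\le5$, and some NE has average payoff $r$. Its outcome is $CC$ with probability one. We work with unit quaternions modulo sign, so every pair $(x,y)$ of strategies in use has $z(x,y)=1$. This equation determines each of $x,y$ from the other, so the NE is a pure profile $(x,y)$. No $x'\in\cS$ has $z(x',y)=\qi$, since that deviation would pay $1>r$.

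\emph{Step 1: cells.} Let $V=\{1,\qi,\qj,\qk\}$, a Klein four-group. Call a profile \emph{certain} if its value of $z$ lies in $V$, and call this value its \emph{label}. These are exactly the profiles whose outcome is deterministic. A profile $(x',y')$ is certain if and only if $Vx'=V\tau(y')^{-1}$. Hence the certain profiles split into rectangles, which we call \emph{cells}, and different cells share no row and no column.

Take $\varphi_1,\varphi_2$ from Proposition~\ref{prop:inv}. The maps $f_1=(\varphi_1,\varphi_2)$ and $f_2=(\varphi_2,\varphi_1)$ permute the cells, preserve their shapes, and multiply all labels by $\qi$ and by $\qj$, respectively. Transposition also permutes the cells, and applies $\tau$ to the labels.

If the multiset of labels of a cell $Q$ is invariant under multiplication by some element of $V\setminus\{1\}$, then $|Q|$ is even. So if $|Q|$ is odd, the cells $Q$, $f_1Q$, $f_2Q$, $f_1f_2Q$ are distinct.

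\emph{Step 2: the classical cell.} The cell containing $(1,1)$ is $Q_0=(\cS\cap V)^2$. It is not $3\times3$, because four such cells would need twelve rows. So $\cS\cap V$ is $\{1,\qi\}$ or $V$. In either case the set of labels in each column of $Q_0$ is invariant under multiplication by $\qi$. This property of a cell is preserved by $f_1$, $f_2$ and their inverses.

\emph{Step 3: the equilibrium cell.} The cell $Q$ containing $(x,y)$ lacks this property, because its column $y$ contains the label $1$ but not $\qi$. So $Q$ and all its images differ from $Q_0$. Their rows and columns lie in $\cS\setminus V$, which has at most three elements.

By Step 1, $Q$ is not $1\times1$. It therefore has at least two rows or at least two columns, and $(\cS\setminus V)^2$ has no room for a second cell of its shape. Hence $f_1Q=f_2Q=Q$, and all four labels occur equally often in $Q$. As its sides are at most three, $Q$ is $2\times2$ and contains each label once.

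The transpose of $Q$ is also a $2\times2$ cell in $(\cS\setminus V)^2$, so it equals $Q$. The label $1$ occurs only once, so $y=x$ and $Q=\{x,x'\}^2$ for some $x'$. The labels $z(x',x)$ and $z(x,x')=\tau(z(x',x))$ are different, so they are $\qi$ and $\qj$ in some order. Since $z(x',x)\ne\qi$, we have $z(x,x')=\qi$. It follows that $f_1(x,x)=(x,x')$, and in particular $\varphi_1(x)=x$.

\emph{Step 4: contradiction.} Now $|\cS\cap V|\le3$, so $\cS\cap V=\{1,\qi\}$. At most one row lies outside $Q_0$ and $Q$, so these are the only $2\times2$ cells, and $f_1Q_0=Q_0$. Thus $f_1(1,1)=(\qi,1)$, and in particular $\varphi_2(1)=1$. By \eqref{inv}, $M(x,1)=\Phi_1M(x,1)$. Lemma~\ref{lem:bal} shows that $M(x,x)$ has a zero entry. But $(x,x)$ yields $CC$, so $M(x,x)=(1,1,1)$.
\end{proof}

\begin{example}
For the standard PD, the payoff matrix of player 1 in $\cS_6$ is
\[
\frac14\begin{pmatrix}
12&0&7&7&14&14\\
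20&4&4&4&11&11\\
7&14&\mathbf{12}&14&11&8\\
7&14&4&10&0&7\\
4&11&11&20&10&14\\
4&11&8&7&4&4
\end{pmatrix},
\]
and that of player 2 is its transpose. The profile in which both players choose the third strategy is a strict NE paying $3$ to each.
\end{example}

\section{Conclusions}

Invariance under isomorphisms of the classical game is compatible with a fully cooperative equilibrium of the PD. In the maximally entangled EWL scheme, with a common strategy set containing the classical strategies, six is the least number of strategies for which this happens. Table~\ref{tab} collects the optimal values for the standard PD. As in \cite{source}, all equilibria are relative to the finite strategy set, and we do not claim that they resist deviations in all of $\mathsf{SU}(2)$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Extensions&Highest average NE payoff&Reference\\\hline
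Classical game&$1$&\\
Classes $A$--$E$, pure NE with equal payoffs&$5/2$&\cite{source}\\
Classes $A$--$E$, all NE&$5/2$&Theorem~\ref{thm:old}\\
Closed, any number of strategies&$13/5$&Proposition~\ref{prop:closed}\\
Invariant, four strategies&$9/4+3\sqrt7/16$&Theorem~\ref{thm:four}, Example~\ref{ex:four}\\
Invariant, six strategies&$3$&Theorem~\ref{thm:six}\\\hline
\end{tabular}
\caption{Optimal equilibrium payoffs for the standard PD. Each value is attained with equal payoffs.}\label{tab}
\end{table}

Two questions remain open here. For five strategies we have shown that the payoffs $(R,R)$ are not attained, but we have not computed the optimum. We also do not know whether some invariant extension has full cooperation as its only equilibrium outcome.

\end{document}
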